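# Delay Tails, Packet Loss, and the Approach to the Minimal Average Data Rate in Output Feedback Control over Acknowledged Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-invariant plant with Gaussian noise is controlled over a digital channel that delays its words by independent, identically distributed amounts and loses each word with probability $p$. Words are prefix-free, time-stamped and acknowledged on arrival. The plant may be multivariable and partially observed. It is assumed to be unstable, stabilizable and detectable, with semisimple unstable poles, no poles on the unit circle, and spectral radius $\lambda$ satisfying $p\lambda^2<1$. Let $\mathcal R(D)$ be the minimal average data rate that keeps the output variance below $D$. For every delay distribution and all large $D$, we determine the excess of $\mathcal R(D)$ over its limit, up to powers of $\log D$. The lower bound covers all causal coding and control schemes, and plain retransmission with suitable timeouts matches it. For a constant delay $h$ and $p>0$, the excess is $D^{-1/\kappa+o(1)}$, where $\kappa=\max\{2,\,1+2(h+1)\log\lambda/\log(1/p)\}$. With loss and a geometric delay tail, the excess decays more slowly than every power of $D$. With a power-law tail, it decays only as a power of $\log D$.

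## I. INTRODUCTION

A digital link in a feedback loop limits the bit rate, delays the data and sometimes loses it. Stability under such constraints is well understood. Over a lossless link, the required rate is the sum of the logarithms of the unstable pole magnitudes [1]. Versions of this result are known for erasures and for general noisy channels [2], [3].

Performance has mostly been studied through directed information. This quantity bounds the average data rate from below, and entropy coding approaches it within an additive gap [4]–[7]. Barforooshan, Østergaard and Derpich [8] extended the lower bound to a constant transmission delay. Their numerical curves rise with the delay, but all converge to the stabilization rate as the allowed variance $D$ grows. The sequel [9] gives a lower bound for bounded random delays that the encoder knows in advance, without loss. For packet drops, [10] gives sharp results for many parallel processes with instantaneous acknowledgments, and a coding scheme for delayed ones.

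These results leave open how fast the rate approaches its limit, and whether delay affects that speed. This determines the performance available on a link with little spare capacity. Additive-gap bounds cannot answer the question, because the gap exceeds the quantity sought.

We answer it for every i.i.d. delay distribution, with or without loss, under the assumptions listed in the abstract and stated in Section III. The limiting rate does not depend on the distribution of the finite delays. The excess over the limit does, and Theorem IV.1 determines it up to powers of $\log D$. Delay and loss turn out to reinforce each other. A constant delay alone leaves the exponent of the excess unchanged, and so does loss alone. Together they produce an exponent that changes with the delay once $p\lambda^{2(h+1)}>1$.

The reason is that an encoder cannot tell a lost word from a late one. Repeating a late word wastes rate, so an encoder with little spare rate must wait, and meanwhile the plant diverges. The main step of the paper shows that no code avoids this wait. The closest earlier statement concerns streaming: for time-invariant linear codes at full throughput, feedback every $d$ slots divides the delivery exponent by $d$ [11, Claim 2]. Our converse allows nonlinear, adaptive, variable-length codes with small positive redundancy, and arbitrary delay distributions.

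Three earlier ideas enter the proofs. Lemma IV.2 uses the Gaussian rotation argument of Kindler and O'Donnell [12]. Lemma IV.3 is an approximate, adaptive version of a consequence of the Efron–Stein decomposition [13]: erasing independent variables with probability $p$ leaves at least a fraction $p$ of the variance unexplained. The quantizer combines zooming [1], [14] with the forbidden symbol of arithmetic coding [15].

Section II fixes the notation and Section III states the problem. Section IV contains the bounds. Section V applies them to the plant of [8], and Section VI concludes.

## II. NOTATION AND PRELIMINARIES

Logarithms are in base 2. Entropy, differential entropy and mutual information are $H$, $\mathsf h$ and $I$. A $\sigma$-field is identified with the variables that generate it. We write $w^k=(w(0),\dots,w(k))$ and $\operatorname{mmse}(X|\mathcal B)=\mathbb E|X-\mathbb E[X|\mathcal B]|^2$. The positive constants $c$ and $C$ depend only on the plant and the delay distribution, and may change from line to line.

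The following standard facts are used; see [16] for the first three.

- The entropy of a word from a prefix-free set is at most its expected length (Kraft). The Gaussian distribution maximizes differential entropy for a given second moment.
- The best guess of a discrete variable is wrong with probability at most its conditional entropy.
- Squared total variation distance is at most half the relative entropy (Pinsker).
- A mean and a median differ by at most one standard deviation.

## III. PROBLEM STATEMENT AND SETUP

The plant has control input $u$, measurement $y$ and performance output $z$, all of arbitrary dimension:

$$
\begin{aligned}
x(k+1)&=Ax(k)+B_1w(k)+B_2u(k),\\
z(k)&=C_1x(k)+D_{11}w(k)+D_{12}u(k),\\
y(k)&=C_2x(k)+D_{21}w(k).
\end{aligned}\tag{1}
$$

**Assumption III.1.** The noise $w$ is i.i.d. $\mathcal N(0,I)$, and $x(0)$ is zero-mean Gaussian and independent of $w$. The pairs $(A,B_1)$ and $(A,B_2)$ are stabilizable, and $(C_1,A)$ and $(C_2,A)$ are detectable. The matrix $A$ has no eigenvalue on the unit circle and at least one outside it. Those outside are semisimple.

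Let $\lambda$ be the spectral radius of $A$, and let $R_A=\sum_{|\lambda_i|>1}\log|\lambda_i|$, with eigenvalues counted by multiplicity.

At time $k$ the encoder emits a binary word $q_k$. It reaches the decoder, with its time stamp, at time $k+\tau(k)$. The value $\tau(k)=\infty$ means that the word is lost. Both ends may share a random variable $\eta$.

**Assumption III.2.** The delays $\tau(k)$ are i.i.d. on $\{0,1,\dots\}\cup\{\infty\}$, and $p=\mathbb P(\tau=\infty)$ satisfies $p\lambda^2<1$. The delay sequence, $\eta$ and $(x(0),w)$ are mutually independent.

The inequality $p\lambda^2<1$ is the usual condition for stabilization with unlimited rate [17].

Let $\mathcal F_k$ be generated by $\eta$ and the triples $(i,\tau(i),q_i)$ with $i+\tau(i)<k$. Acknowledgments make $\mathcal F_k$ known to both ends at time $k$. A *scheme* is any family of maps such that:

- $q_k$ is a function of $y^k$ and $\mathcal F_k$, and lies in a prefix-free set determined by $\mathcal F_k$;
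- $u(k)$ is a function of $\mathcal F_{k+1}$.

The set containing only the empty word counts as prefix-free. Time stamps and acknowledgments are not charged. A constant delay with $p=0$ gives the channel of [8].

Let $R(i)$ be the expected length of $q_i$. The average data rate and the performance are

$$
\mathcal R=\limsup_{k\to\infty}\frac1k\sum_{i<k}R(i),\qquad 
\sigma_z^2=\limsup_{k\to\infty}\frac1k\sum_{i<k}\mathbb E|z(i)|^2 .
$$

The problem is to compare

$$
\mathcal R(D)=\inf\{\mathcal R:\sigma_z^2\le D\}\qquad\text{with}\qquad R_0=\frac{R_A}{1-p}.
$$

## IV. MAIN RESULTS

The delay distribution enters through the tail $F(n)=\mathbb P(n\le\tau<\infty)$. For $0<x\le1$, with $0^0=1$, define

$$
T(x)=\min\{n\ge1:F(n)\le x\},\qquad K(x)=\min\{i\ge0:p^i\le x\},\qquad N(x)=\sum_{i<K(x)}T(x/p^i).
$$

These have a retransmission interpretation. The $i$-th repetition is needed with probability about $p^i$. Waiting $T(x/p^i)$ steps for its acknowledgment keeps the probability of a needless further copy near $x$. The total wait is $N(x)$, which is nonincreasing in $x$. Set

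$$
\Psi(\varepsilon)=\sup_{\varepsilon\le x\le1}x\lambda^{2N(x)},\qquad 
\delta(D)=\inf\{\varepsilon\in(0,1]:\Psi(\varepsilon)\le D\varepsilon^2\}. \tag{2}
$$

The function $\Psi$ is finite, nonincreasing and at least 1. Hence $\delta(D)\ge D^{-1/2}$, and $\delta(D)\to0$ as $D\to\infty$.

**Theorem IV.1.** Under Assumptions III.1 and III.2, for all sufficiently large $D$,

$$
\frac{\delta(D)}{(\log D)^6}\ \le\ \mathcal R(D)-R_0\ \le\ \delta(D)(\log D)^3. \tag{3}
$$

For heavy tails the logarithmic factors in (3) are significant. The next bound, proved in Appendix B, covers that case.

**Theorem IV.2.** Under the same assumptions, there is a constant $C$ with the following property. If $D$ is sufficiently large and $n=\lceil C\log D\rceil$ satisfies $F(n)\ge1/D$, then $\mathcal R(D)-R_0\ge R_0F(n)/2$.

### A. Lower bound

Choose coordinates that separate the unstable block $A_u$ of $A$. Let $\xi(k)$ be the unstable part of the state that the plant would have with $u=0$, so that $\xi(k+1)=A_u\xi(k)+B_uw(k)$. Put

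$$
g(k)=\sum_{j\ge0}A_u^{-j-1}B_uw(k+j),\qquad \zeta(k)=\xi(k)+g(k).
$$

Then $\zeta(k)=A_u^k\zeta$, where $\zeta=\zeta(0)$. The vector $g(k)$ is independent of $(x(0),w^{k-1},\tau,\eta)$. Its law is $\mathcal N(0,\Sigma)$, and $\Sigma\succ0$ because $(A_u,B_u)$ is controllable.

Let $Y_i=q_i$ if $\tau(i)<\infty$, and let $Y_i$ be a blank otherwise. Let $\mathcal G_k\supset\mathcal F_k$ be generated by $\eta$ and the pairs $(\tau(i),Y_i)$, $i<k$. Thus $\mathcal G_k$ contains every earlier word that will ever arrive. By induction on $k$,

$$
q_k\text{ is a function of }x(0),\ w^k,\ \eta\text{ and }\min\{\tau(i),k-i\},\ i<k. \tag{4}
$$

Define

$$
e_k=\operatorname{mmse}(\zeta(k)|\mathcal F_k),\qquad 
\alpha_k=R(k)-H(q_k|\mathcal G_k),\qquad 
\beta_k=H(q_k|\mathcal G_k,\zeta).
$$

Both $\alpha_k$ and $\beta_k$ are nonnegative. The first is the redundancy of $q_k$, and the second is the part of its entropy that says nothing about $\zeta$. The excess rate pays for both.

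**Lemma IV.1.** If $\mathcal R<\infty$ and $\sigma_z^2\le D$ with $D\ge1$, then

$$
\limsup_{k\to\infty}\frac1k\sum_{i<k}e_i\le CD,\qquad 
\limsup_{k\to\infty}\frac1k\sum_{i<k}(\alpha_i+\beta_i)\le\mathcal R-R_0 .
$$

*Proof.* Let $n$ be the order of the plant. By detectability of $(C_1,A)$, the unstable part of $x(k)$ is a linear function of $z,u,w$ at times $k,\dots,k+n-1$. It differs from $\xi(k)$ by a linear function of $u^{k-1}$. All these inputs are $\mathcal F_{k+n}$-measurable, and $\zeta(k+n)=A_u^n(\xi(k)+g(k))$. Therefore

$$
e_{k+n}\le C\Big(1+\sum_{j<n}\mathbb E|z(k+j)|^2\Big).
$$

This proves the first claim and gives $e_k=O(k)$. The maximum entropy bound then yields

$$
I(\zeta;\mathcal G_k)=\mathsf h(\zeta(k))-\mathsf h(\zeta(k)|\mathcal G_k)\ge kR_A-O(\log k). \tag{5}
$$

Since $\tau(i)$ is independent of $(\zeta,\mathcal G_i,q_i)$, the chain rule gives

$$
I(\zeta;\mathcal G_k)=(1-p)\sum_{i<k}I(\zeta;q_i|\mathcal G_i)=(1-p)\sum_{i<k}(R(i)-\alpha_i-\beta_i).
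$$

Comparison with (5) proves the second claim. ∎

When the $\beta_i$ are small, the decoder must be uncertain about $\zeta(k)$ on a large scale. The next lemma records that uncertainty in a bounded variable.

**Lemma IV.2.** There is a constant $C_0$ such that the following holds. Let $0<\varepsilon\le W\le1/16$, $m_0=\lceil C_0\log(1/\varepsilon)\rceil$ and $s=t+m_0$. Suppose that $\sum_{t\le i<s}\beta_i\le W$. Then there is a function $f$ of $(\zeta,\mathcal G_s)$ with $|f|\le1$ and $\operatorname{mmse}(f|\mathcal G_s)\ge1/8$ such that

$$
\operatorname{mmse}(\zeta(s+n)|\mathcal B)\ge c\,\lambda^{2n}W^{-2}\operatorname{mmse}(f|\mathcal B) \tag{6}
$$

for all $n\ge0$ and all $\mathcal B\supset\mathcal G_s$.

*Proof.* Let $\mathcal H$ be generated by $(x(0),w^{t-1},\eta,\tau)$, and let $Y=(Y_t,\dots,Y_{s-1})$. The chain rule gives $H(Y|\mathcal H,\zeta)\le W$. So some guess $\hat Y(\zeta(s))$, which also depends on $\mathcal H$, equals $Y$ except with probability at most $W$.

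The vector $g(s)$ is independent of $(\mathcal H,Y,\xi(s))$. For an independent copy $g'$ of it, we therefore have

$$
\mathbb P\big(\hat Y(\xi(s)+g(s))\ne\hat Y(\xi(s)+g')\big)\le2W. \tag{7}
$$

Given $\mathcal H$, the vector $\zeta(s)$ is Gaussian with some mean $\mu$ and covariance $S=A_u^{m_0}\Sigma(A_u^{m_0})^T\succeq\Sigma$. Choose $Q$ with

$$
QSQ^T=I,\qquad Q\Sigma Q^T=\operatorname{diag}(1-\cos\psi_i),\qquad 0<\psi_i\le\pi/2 .
$$

Since $1-\cos\psi_i\le C\|A_u^{-m_0}\|^2$, a suitable $C_0$ ensures $\psi_i\le\varepsilon$. After the map $v\mapsto Q(v-\mu)$, the two arguments in (7) are standard Gaussian vectors with cross-covariance $\operatorname{diag}(\cos\psi_i)$.

Let $X=Q(\zeta(s)-\mu)$, let $X'$ be an independent standard Gaussian vector, and put

$$
X^{(j)}_i=\cos(j\psi_i)X_i+\sin(j\psi_i)X'_i .
$$

Given $\mathcal H$, every consecutive pair $(X^{(j)},X^{(j+1)})$ has the law just described. Take $J=\lfloor1/(16W)\rfloor$ and $\zeta^*=\mu+Q^{-1}X^{(J)}$. Applying (7) $J$ times gives

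$$
\mathbb P\big(\hat Y(\zeta^*)\ne\hat Y(\zeta(s))\big)\le2JW .
$$

Also $J\psi_i\le\pi$, so $2-2\cos(J\psi_i)\ge8\pi^{-2}J^2(1-\cos\psi_i)$. Hence $\zeta^*-\zeta(s)$ is Gaussian with covariance at least $8\pi^{-2}J^2\Sigma$.

Let $\varphi\ne0$ be the real or imaginary part of a left eigenvector of $A_u$ whose eigenvalue has modulus $\lambda$. There is $r\ge c/W$ with

$$
\mathbb P\big(|\varphi^T(\zeta^*-\zeta(s))|\le2r\big)\le1/4 .
$$

Let $M$ be a conditional median of $\varphi^T\zeta(s)$ given $\mathcal G_s$, and put $P=\mathbb P(|\varphi^T\zeta(s)-M|>r)$. The median is a function of $(\mathcal H,Y)$. Substitute $\hat Y(\zeta(s))$ for $Y$ in this function, and likewise $\hat Y(\zeta^*)$. The pairs $(\mathcal H,\zeta^*)$ and $(\mathcal H,\zeta(s))$ have the same law. So $\varphi^T\zeta(s)$ and $\varphi^T\zeta^*$ lie within $r$ of the same number with probability at least

$$
1-2(P+W)-2JW\ge3/4-2P .
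$$

It follows that $P\ge1/4$.

Let $f$ be $(\varphi^T\zeta(s)-M)/r$ clipped to $[-1,1]$. Its conditional median is zero, so $\operatorname{mmse}(f|\mathcal G_s)\ge\mathbb Ef^2/2\ge1/8$. Clipping is a contraction, $\varphi^T\zeta(s)=\varphi^TA_u^{-n}\zeta(s+n)$, and $|\varphi^TA_u^{-n}|\le C\lambda^{-n}$. These facts give (6). ∎

When the $\alpha_i$ are small, no code can remove this uncertainty quickly.

**Lemma IV.3.** Let $f$ be a function of $(x(0),w,\eta,\tau^{k-1})$ with $|f|\le1$, and put $V_i=\operatorname{mmse}(f|\mathcal G_i)$. Let $T\ge1$ satisfy $F(T-1)>0$. Suppose that $\sum_{k\le i<k+T}\alpha_i\le W$, and put $\omega=\sqrt{2W/F(T-1)}$.

1. If $p>0$, then $V_{k+T}\ge pV_k-CT^2\omega\sqrt{V_k}$.
2. If $p=0$, $V_k\ge1/8$ and $\omega\le1/(32T)$, then $\operatorname{mmse}(f|\mathcal F_{k+T}\vee\mathcal G_k)\ge cF(T)/T^2$.

*Proof.* For $k\le j<k+T$, define

$$
d_j=\mathbb E[f|\mathcal G_j,q_j]-\mathbb E[f|\mathcal G_j],\qquad 
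\chi_j=\mathbf 1\{\tau(j)=\infty\},\qquad 
\Delta^2=\sum_j\mathbb Ed_j^2 .
$$

The delay $\tau(j)$ is independent of $(f,\mathcal G_j,q_j)$. Therefore

$$
\mathbb E[f|\mathcal G_{j+1}]-\mathbb E[f|\mathcal G_j]=(1-\chi_j)d_j,\qquad V_k-V_{k+T}=(1-p)\Delta^2. \tag{8}
$$

We first show that the other words reveal little about a missing one. Fix $j$. For $i>j$, let $\mathcal G_i^j$ be $\mathcal G_i$ with the pair $(\tau(j),Y_j)$ deleted, and write $\mathcal G^j=\mathcal G^j_{k+T}$.

By (4), the conditional law of $(f,q_j,\mathcal G^j)$ is the same for every value $\tau(j)\ge T-1$, including $\infty$. Mark this law with a prime. We may compute under it by conditioning on the event $\mathcal L=\{T-1\le\tau(j)<\infty\}$. With sums over $j<i<k+T$,

$$
\begin{aligned}
I'(q_j;\mathcal G^j|\mathcal G_j)
&\overset{(a)}{\le}\sum_iI'(q_j;q_i|\mathcal G_i^j)\\
&\overset{(b)}{\le}\sum_i\big(\mathbb E'[\text{length of }q_i]-H'(q_i|\mathcal G_i)\big)\\
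&\overset{(c)}{\le}\sum_i\frac{\alpha_i}{\mathbb P(\mathcal L)}\ \le\ \frac{\omega^2}{2}.
\end{aligned}
$$

Step (a) uses the chain rule and the independence of $\tau(i)$. For (b), on $\mathcal L$ the word $q_j$ is unacknowledged at time $i$. The codebook of $q_i$ is thus determined by $\mathcal G_i^j$, and Kraft's bound applies to $H'(q_i|\mathcal G_i^j)$. Moreover, $\mathcal G_i$ contains $q_j$ on $\mathcal L$. Step (c) holds because $\mathcal L\in\mathcal G_i$ and the redundancy is nonnegative for each value of $\mathcal G_i$.

Given $\mathcal G_j$, the variable $d_j$ is a zero-mean function of $q_j$ whose range has length at most 2. Pinsker's inequality gives $\mathbb E'\big[(\mathbb E'[d_j|\mathcal G^j])^2\big]\le\omega^2$. Hence

$$
|\mathbb E'[Ud_j]|\le\omega\sqrt{\mathbb E'U^2}\qquad\text{for every }\mathcal G^j\text{-measurable }U. \tag{9}
$$

*Part 1.* On $\{\chi_j=1\}$, the fields $\mathcal G_{k+T}$ and $\mathcal G^j$ carry the same information. So (9) implies

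$$
|\mathbb E[U\chi_jd_j]|\le\omega\sqrt{\mathbb EU^2}\qquad\text{for every }\mathcal G_{k+T}\text{-measurable }U. \tag{10}
$$

Let $\hat f=\mathbb E[f|\mathcal G_{k+T}]$ and $Z=\sum_j\chi_jd_j$. By (8), the variable $U=\hat f-\mathbb E[f|\mathcal G_j]$ has $L^2$ norm at most $\Delta$. Also $\mathbb E[(f-\mathbb E[f|\mathcal G_j])\chi_jd_j]=p\,\mathbb Ed_j^2$. Thus (10) gives

$$
\mathbb E[(f-\hat f)Z]\ge p\Delta^2-T\omega\Delta .
$$

For $j<i$, the indicator $\chi_i$ is independent of $(\chi_j,d_j,d_i)$. Consequently

$$
\mathbb E[\chi_jd_j\chi_id_i]=\frac p{1-p}\,\mathbb E[\chi_jd_j(1-\chi_i)d_i].
$$

By (8), the variable $(1-\chi_i)d_i$ is $\mathcal G_{k+T}$-measurable and has norm at most $\Delta$. Another use of (10) gives $\mathbb EZ^2\le p\Delta^2+CT^2\omega\Delta$. Therefore

$$
V_{k+T}\ge2\,\mathbb E[(f-\hat f)Z]-\mathbb EZ^2\ge p\Delta^2-CT^2\omega\Delta .
$$

By (8), $V_{k+T}=pV_k+(1-p)(V_{k+T}-p\Delta^2)$ and $\Delta^2\le V_k/(1-p)$. This proves Part 1.

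*Part 2.* If $\Delta^2<1/16$, then $V_{k+T}\ge1/16$, which suffices. Otherwise some $j$ has $\mathbb Ed_j^2\ge1/(16T)$.

Let $\hat f=\mathbb E[f|\mathcal F_{k+T}\vee\mathcal G_k]$. The event $\{\tau(j)\ge T\}$ has probability $F(T)$. On it, $\hat f$ is a function of $\mathcal G^j$ bounded by 1. By (9),

$$
\mathbb E'[(f-\hat f)d_j]\ge\mathbb Ed_j^2-\omega\ge1/(32T).
$$

Since $|d_j|\le2$, we get $\mathbb E'(f-\hat f)^2\ge(64T)^{-2}$. Multiplying by $F(T)$ proves Part 2. ∎

*Proof of the lower bound in (3).* Write $\ell=\log D$, $\delta=\delta(D)$ and $\varepsilon=\delta\ell^{-6}$. Suppose that a scheme has $\sigma_z^2\le D$ and $\mathcal R-R_0<\varepsilon$.

By (2), some $x\in[\delta/2,1]$ satisfies $x\lambda^{2N(x)}>D\delta^2/4$. Let $n=\min\{N(x),\lceil\ell/\log\lambda\rceil\}$. Since $x\ge D^{-1/2}/2$, we still have

$$
x\lambda^{2n}>D\delta^2/4. \tag{11}
$$

Take $m_0$ from Lemma IV.2, and put $m=m_0+n=O(\ell)$ and $W=3m\varepsilon$. Then $W=O(\delta\ell^{-5})$ and $W/x=O(\ell^{-5})$. By Lemma IV.1 and Markov's inequality for time averages, there is $t$ with

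$$
\sum_{t\le i<t+m}(\alpha_i+\beta_i)\le W,\qquad e_{t+m}+e_{t+m-1}\le CD. \tag{12}
$$

Let $s=t+m_0$, and let $f$ be given by Lemma IV.2. We claim that

$$
e_{s+n}+e_{s+n-1}\ge c\,x\lambda^{2n}\ell^{-2}W^{-2}. \tag{13}
$$

By (11), the right side is at least $cD\ell^8$. This contradicts (12) for large $D$, so it remains to prove (13).

Suppose first that $p>0$. Divide $[s,s+n)$ into at most $K(x)$ consecutive rounds, numbered from zero, with lengths $T_i\le T(x/p^i)$. The definition of $T$, together with $F(0)=1-p$, gives $F(T_i-1)\ge(1-p)x/p^i$.

Let $p^iv_i$ be the value of $V$ at the start of round $i$, so that $v_0\ge1/8$. Part 1 of Lemma IV.3 gives

$$
v_{i+1}\ge v_i-CT_i^2\sqrt{W/x}\,\sqrt{v_i}.
$$

While $v_i\ge1/16$, the right side is at least $v_i(1-4CT_i^2\sqrt{W/x})$. Moreover, $\sum_iT_i^2\sqrt{W/x}=O(\ell^{-1/2})$. By induction, all $v_i\ge1/16$ for large $D$. Hence $V_{s+n}\ge p^{K(x)}/16\ge px/16$. Now (6), with $\mathcal B=\mathcal G_{s+n}$, gives (13).

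Suppose next that $p=0$. If $n\le1$, then (13) follows from the bound $e_s\ge cW^{-2}$ given by (6). Otherwise take $T=n-1<T(x)$, so that $F(T)>x$. Then $\omega=O(\ell^{-5/2})$, and Part 2 of Lemma IV.3 applies with $k=s$. Now (6), with $\mathcal B=\mathcal F_{s+T}\vee\mathcal G_s$, gives (13). ∎

### B. Upper bound

Words can arrive out of order, so we use a quantizer whose word lengths are fixed in advance. The following lemma is proved in Appendix A.

**Lemma IV.4.** Let $a>1$, $v(0)=0$ and $v(k+1)=av(k)+\nu(k)$. Suppose that the $\nu(k)$ are independent zero-mean Gaussians with variance at most $\sigma^2$. For every sufficiently small $\gamma>0$, there are binary messages $b_k$ and estimates $\hat v(k)$ such that:

- $b_k$ is a function of $v^k$, and $\hat v(k)$ is a function of $b^{k-1}$;
- the lengths of the $b_k$ are deterministic, with time average $\log a+\gamma$;
- $\sup_k\mathbb E(v(k)-\hat v(k))^2\le360\,\gamma^{-2}\log^2(1/\gamma)$.

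Retransmitting these messages gives a complete scheme.

**Lemma IV.5.** For all sufficiently small $\gamma,\varepsilon>0$, there is a scheme with

$$
\mathcal R\le R_0+C\Big(\gamma+\varepsilon\log\frac1\varepsilon\Big),\qquad 
\sup_k\mathbb E|z(k)|^2\le C\,\frac{\log^2(1/\gamma)}{\gamma^2}\,(N(\varepsilon)+1)\Psi(\varepsilon).
$$

*Proof. Quantization.* At time $k$ the encoder knows $u^{k-1}$. It subtracts the forced response and obtains the output $y^\circ$ of the uncontrolled state $x^\circ$. It then forms

$$
\check x(k)=\mathbb E[x^\circ(k)\mid y^\circ(0),\dots,y^\circ(k-1)].
$$

Detectability of $(C_2,A)$ bounds the covariance of $x^\circ-\check x$. The innovations $\check x(k+1)-A\check x(k)$ are therefore independent Gaussians with bounded covariance. In particular, the stable part of $\check x$ has bounded covariance.

By semisimplicity, $A_u$ is similar to a block diagonal matrix with blocks $aO$, where $1<a\le\lambda$ and $O$ is orthogonal. Multiply the corresponding coordinates of $\check x(k)$ by $O^{-k}$. Each resulting coordinate satisfies the hypotheses of Lemma IV.4. Concatenating their messages gives messages $b_t$ with deterministic lengths, whose average is at most $R_A+C\gamma$.

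*Retransmission.* Write $K=K(\varepsilon)$ and $N=N(\varepsilon)$. Put $n_0=0$ and

$$
n_{i+1}-n_i=\begin{cases}T(\varepsilon/p^i),&i<K,\\ 1,&i\ge K,\end{cases}
$$

so that $n_K=N$. A copy of $b_t$ is sent at each time $t+n_i$, unless an earlier copy has been acknowledged. The word $q_k$ concatenates the copies due at time $k$. Its layout and length are determined by $\mathcal F_k$, so its codebook is prefix-free and the decoder can parse it on arrival.

The probability that no copy of $b_t$ arrives before time $t+j$ is

$$
\pi_j=\prod_{i:\,n_i<j}\mathbb P(\tau\ge j-n_i).
$$

For $p>0$ and $k\le K$, we have $\varepsilon p^{-k}\le1/p$, and hence

$$
\pi_{n_k}\le\prod_{i<k}(p+\varepsilon p^{-i})\le p^k\exp\Big(\frac{\varepsilon p^{-k}}{1-p}\Big)\le p^k+C\varepsilon. \tag{14}
$$

For $p=0$ we have $K=1$ and $\pi_N=F(N)\le\varepsilon$. Fix $p'\in(p,\lambda^{-2})$. In both cases,

$$
\pi_j\le\pi_N\prod_{l=1}^{j-N}\mathbb P(\tau\ge l)\le C\varepsilon\,(p')^{j-N},\qquad j\ge N. \tag{15}
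$$

The expected number of copies is thus $\sum_k\pi_{n_k}\le1/(1-p)+C\varepsilon(K+1)$. Since $K\le C\log(1/\varepsilon)$, the rate bound follows.

*Control.* At time $k$, the decoder finds the largest $t\le k$ such that it holds $b_0,\dots,b_{t-1}$. It propagates the estimates $\hat v(t)$ to time $k$ and estimates the stable part of $\check x$ by zero. It then returns to the original coordinates and adds the forced response, obtaining $\hat x(k)$. It applies $u(k)=-K_c\hat x(k)$, where $A-B_2K_c$ is stable.

The lag $k-t$ depends only on the delays. It equals $j\ge1$ with probability at most $\pi_j$. The closed loop is a stable system driven by $w$ and $x-\hat x$, so

$$
\sup_k\mathbb E|z(k)|^2\le C\,\frac{\log^2(1/\gamma)}{\gamma^2}\Big(1+\sum_{j\ge1}\lambda^{2j}\pi_j\Big).
$$

By (15), the terms with $j\ge N$ sum to at most $C\varepsilon\lambda^{2N}\le C\Psi(\varepsilon)$. It remains to show that every other term is at most $C\Psi(\varepsilon)$.

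If $p=0$ and $1\le j<N$, then $\pi_j=F(j)>\varepsilon$. Every $x\in[\varepsilon,F(j))$ has $N(x)>j$. Hence $\lambda^{2j}\pi_j\le\Psi(\varepsilon)$.

If $p>0$, put $a_k=p^k\lambda^{2n_k}$. For $n_k\le j<n_{k+1}$ and $k<K$, the bound (14) gives $\lambda^{2j}\pi_j\le Ca_{k+1}$. The successive ratios are

$$
a_{k+1}/a_k=p\lambda^{2T(\varepsilon/p^k)}\ge p .
$$

If $p\lambda^{2T(x)}\le1$ for all $x$, then $a_k\le1\le\Psi(\varepsilon)$. Otherwise there is $x_0>0$ such that the ratio is at least 1 whenever $\varepsilon/p^k\le x_0$. This covers all but $C$ of the indices $k<K$. Hence $a_k\le Ca_K\le C\varepsilon\lambda^{2N}\le C\Psi(\varepsilon)$. ∎

*Proof of the upper bound in (3).* Let $\ell=\log D$ and $\varepsilon=2\delta(D)$. By (2), $\Psi(\varepsilon)\le D\varepsilon^2$, and in particular $N(\varepsilon)=O(\ell)$. Take $\gamma=\varepsilon\ell^2$.

If $\gamma$ is small enough for Lemma IV.5, that lemma gives $\sigma_z^2\le CD/\ell$ and $\mathcal R-R_0\le C\delta(D)\ell^2$. This suffices for large $D$. Otherwise $\delta(D)\ell^3\ge c\ell$. The claim then holds because Lemma IV.5, with fixed parameters, bounds $\mathcal R(D)$ for all large $D$. ∎

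The bounds can now be evaluated for the common delay models.

**Corollary IV.1.** Under Assumptions III.1 and III.2, the following hold as $D\to\infty$.

1. Suppose that the largest finite delay of positive probability is $h$. Then $\mathcal R(D)-R_0=D^{-1/\kappa+o(1)}$, where $\kappa=2$ if $p=0$, and otherwise
$$
\kappa=\max\Big\{2,\ 1+\frac{2(h+1)\log\lambda}{\log(1/p)}\Big\}.
$$

2. Suppose that $F(n)=\theta^{n+o(n)}$ with $0<\theta<1$, and $p=0$. Then $\mathcal R(D)-R_0=D^{-1/\kappa+o(1)}$, where
$$
\kappa=\max\Big\{2,\ 1+\frac{2\log\lambda}{\log(1/\theta)}\Big\}.
$$

3. With the same tail and $p>0$,
$$
\log\frac1{\mathcal R(D)-R_0}=(1+o(1))\sqrt{\frac{\log(1/p)\,\log(1/\theta)\,\log D}{\log\lambda}} .
$$

4. Suppose that $F(n)=n^{-\varrho+o(1)}$ with $\varrho>0$. Then $\mathcal R(D)-R_0=(\log D)^{-\varrho+o(1)}$, with or without loss.

*Proof.* Put $L=\log(1/x)$ and let $x\to0$. In case 1, $N(x)$ is bounded if $p=0$, and otherwise $N(x)=(h+1)L/\log(1/p)+O(1)$. In case 2, $N(x)\sim L/\log(1/\theta)$. In both cases $\Psi(\varepsilon)=\varepsilon^{2-\kappa+o(1)}$. In case 3,

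$$
N(x)\sim\sum_{i<K(x)}\frac{L-i\log(1/p)}{\log(1/\theta)}\sim\frac{L^2}{2\log(1/p)\log(1/\theta)} .
$$

Substituting in (2) and (3) proves these three cases.

In case 4, Theorem IV.2 gives the lower bound. For the upper bound, fix $0<\varrho'<\varrho$ and take $\gamma=\varepsilon=(\log D)^{-\varrho'}$ in Lemma IV.5. Then $N(\varepsilon)\le K(\varepsilon)T(\varepsilon)=o(\log D)$, so the variance is $D^{o(1)}\le D$. The excess rate is $(\log D)^{-\varrho'+o(1)}$. Letting $\varrho'\uparrow\varrho$ completes the proof. ∎

## V. EXAMPLE

The plant simulated in [8] has $y=z$ and transfer function

$$
\frac{0.165}{(\mathsf z-2)(\mathsf z-0.5789)}
$$

from $w+u$ to $z$. Its minimal realization satisfies Assumption III.1 with $\lambda=2$ and $R_A=1$. The limiting rate is $1$ bit per sample without loss, and $16/15$ bits with $p=1/16$. For the constant delays considered in [8], Corollary IV.1 gives these values of $\kappa$.

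| $h$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $p=0$ | 2 | 2 | 2 | 2 | 2 |
| $p=1/16$ | 2 | 2 | 2.5 | 3 | 3.5 |

At a rate $\varepsilon$ above the limit, the best variance is $\varepsilon^{-\kappa+o(1)}$. On the lossy link, each step of delay beyond the first therefore costs a further factor $\varepsilon^{-1/2+o(1)}$.

Now let the delay of each delivered word be geometric, with $\theta=1/2$ and mean one sample. Without loss, $\kappa=3$. With $p=1/16$,

$$
\mathcal R(D)-16/15=2^{-(2+o(1))\sqrt{\log D}} .
$$

Close to the limit, this link is worse than a link with the same loss probability and any fixed delay.

## VI. CONCLUSIONS

For Gaussian plants with semisimple unstable poles and no poles on the unit circle, controlled over an acknowledged channel with i.i.d. delays and $p\lambda^2<1$, the excess data rate at large $D$ has been determined up to powers of $\log D$. It is governed by the largest pole, the loss probability and the tail of the delay. To this accuracy, no causal code improves on quantization followed by retransmission with timeouts.

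The exact logarithmic factors remain open, as do plants with poles on the unit circle and channels without acknowledgments. Semisimplicity was used only for the upper bound.

## APPENDIX

### A. Proof of Lemma IV.4

Put

$$
M=\log(1/\gamma),\qquad L=6M/\gamma,\qquad B(k)=\lfloor(\log a+\gamma)k\rfloor,\qquad \vartheta_k=2^{(\log a+\gamma)k-B(k)}\in[1,2).
$$

The message $b_k$ has $B(k+1)-B(k)$ bits. Divide time into frames of length $m$, where $m$ is the least integer with $a^{m-1}\gamma>24$.

*The quantizer.* Both ends keep a center $\hat v(k)$ and a scale $r_k\ge L$, starting from $0$ and $L$. The interval $I_k$ with center $\hat v(k)$ and half-width $r_k\vartheta_k$ is split into $2^{B(k+1)-B(k)}$ equal cells, numbered upward in binary. The message names a cell, and $\hat v(k+1)$ is $a$ times its midpoint. The scale obeys

$$
r_{k+1}^2=(1-\gamma/2)r_k^2+(\gamma/2)L^2 .
$$

There is one exception. If all bits of the frame starting at $t$ are ones, then $r_{t+m}=\Lambda r_t$, where $\Lambda$ is chosen below.

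Call that frame *in range* if $v(t)\in I_t$. During such a frame, the encoder names the cell nearest to $v(k)$. During any other frame it sends only ones.

*Two deterministic bounds.* Let $\tilde v=v-\hat v$, and let $\nu^*$ be the largest $|\nu(k)|$ in the frame. Within the frame, $|\tilde v(k+1)|\le a|\tilde v(k)|+2ar_t+\nu^*$. Since $a^m\le C/\gamma$, there is $\Gamma=C/\gamma\ge1$ with

$$
|\tilde v(k)|\le\Gamma\max\{|\tilde v(t)|,r_t\}(1+\nu^*/L),\qquad t\le k\le t+m. \tag{16}
$$

Take $\Lambda=4\Gamma^2$.

Now suppose that the frame is in range and $\nu^*\le M$. A cell multiplied by $a$ has half-width $2^{-\gamma}r_k\vartheta_{k+1}$. For small $\gamma$, the regular update gives

$$
r_{k+1}-2^{-\gamma}r_k\ge\gamma r_k/3,\qquad\text{while}\qquad M\le\gamma r_k/6 .
$$

So $v(k)$ stays in $I_k$ throughout the frame.

If the top cell were always named, the distance $U_k$ from $v(k)$ to the upper end of $I_k$ would satisfy $U_{k+1}\ge aU_k+\gamma r_k/6$. After $m$ steps it would exceed $4r_t$, which is more than the length of the regularly updated interval. Hence the frame is not all ones, and the next frame is in range.

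*The variance.* Define $\Phi_t=r_t^2$ if the frame is in range, and $\Phi_t=4\Lambda^2\tilde v(t)^4/r_t^2$ otherwise. Condition on the past at time $t$. For small $\gamma$ we have $\mathbb E(1+\nu^*/L)^4\le2$. There are three cases.

1. *The frame is out of range.* Then $|\tilde v(t)|>r_t$ and $r_{t+m}=\Lambda r_t$. By (16),
$$
\mathbb E\Phi_{t+m}\le\Lambda^2r_t^2+2\Gamma^4\Lambda^{-2}\Phi_t\le\Phi_t/2,
$$
and $\mathbb E\tilde v(k)^2\le\Phi_t$ within the frame.

2. *The frame is in range and $\nu^*\le M$.* Then $\Phi_{t+m}\le(1-\gamma/2)\Phi_t+(\gamma/2)L^2$ and $\tilde v(k)^2\le4\Phi_t$.

3. *The frame is in range and $\nu^*>M$.* Then $r_t/2\le r_{t+m}\le\Lambda r_t$. By (16), both $\Phi_{t+m}$ and $\tilde v(k)^2$ are at most $C\gamma^{-8}(1+\nu^*)^4\Phi_t$. Gaussian tails make $\mathbb E[(1+\nu^*)^4;\nu^*>M]$ smaller than every power of $\gamma$. This case therefore adds at most $\gamma\Phi_t/4$ to each expectation.

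Together these give $\mathbb E\Phi_{t+m}\le(1-\gamma/4)\mathbb E\Phi_t+(\gamma/2)L^2$. Since $\Phi_0=L^2$, we have $\mathbb E\Phi_t\le2L^2$ for every frame. Hence $\mathbb E\tilde v(k)^2\le10L^2$ for all $k$. ∎

### B. Proof of Theorem IV.2

Fix a scheme with $\sigma_z^2\le D$ and $\mathcal R<\infty$. Choose $C$ so that $\|A_u^{1-n}\|^2\le D^{-3}$ for large $D$.

Order the words that are not lost by the time $i+\min\{\tau(i),n\}$, breaking ties by $i$. Let $\mathcal P_i$ be generated by $\eta$, all delays, and the words preceding $q_i$ in this order. We bound the conditional entropy of $q_i$ given $\mathcal P_i$.

We always have $\mathcal F_i\subset\mathcal P_i$, and $q_i$ is independent of $\tau(i)$. By Kraft's bound, the event $\{\tau(i)<n\}$ contributes at most $(1-p-F(n))R(i)$.

Mark conditioning on $\{n\le\tau(i)<\infty\}$ with a prime. On this event, $\mathcal P_i$ contains both $\mathcal G_i$ and $\mathcal F_{i+n}$. The estimate $\hat\zeta=A_u^{1-n}\mathbb E[\zeta(i+n)|\mathcal F_{i+n}]$ satisfies

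$$
\mathbb E'|\zeta(i+1)-\hat\zeta|^2\le\frac{D^{-3}e_{i+n}}{F(n)}\le D^{-2}e_{i+n}.
$$

Let $\tilde\zeta=\zeta(i+1)+\varsigma X$, where $\varsigma=D^{-1/4}$ and $X$ is an independent standard Gaussian vector. The conditioning does not change the law of $(\zeta,\tilde\zeta,\mathcal G_i,q_i)$. Therefore

$$
\begin{aligned}
H'(q_i|\mathcal P_i)
&\le H(q_i|\mathcal G_i,\tilde\zeta)+I'(q_i;\tilde\zeta|\mathcal G_i,\hat\zeta)\\
&=\beta_i+I(q_i;\zeta|\mathcal G_i,\tilde\zeta)+I'(q_i;\tilde\zeta|\mathcal G_i,\hat\zeta).
\end{aligned}
$$

The vector $g=g(i+1)$ is independent of $(\xi(i+1),\mathcal G_i,q_i)$. So the middle term is at most

$$
\mathsf h(\varsigma X)-\mathsf h(g|g+\varsigma X)=\tfrac12\log\det(I+\varsigma^2\Sigma^{-1})\le C\varsigma^2 .
$$

By the maximum entropy bound, the last term is at most

$$
\mathsf h'(\tilde\zeta-\hat\zeta)-\mathsf h(\varsigma X)\le C\varsigma^{-2}D^{-2}e_{i+n}.
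$$

By Lemma IV.1, the upper time average of $H'(q_i|\mathcal P_i)$ is thus at most $\mathcal R-R_0+CD^{-1/2}$.

Finally, $I(\zeta;\mathcal G_k)\le H(Y^{k-1}|\tau,\eta)$. By the chain rule in the chosen order, this is at most the sum of the above contributions over $i<k+n$. Using (5) and letting $k\to\infty$ gives

$$
R_A\le(1-p-F(n))\mathcal R+F(n)\big(\mathcal R-R_0+CD^{-1/2}\big).
$$

Equivalently, $(1-p)(\mathcal R-R_0)\ge F(n)(R_0-CD^{-1/2})$. This proves the theorem for large $D$. ∎

## REFERENCES

[1] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, 2004.

[2] P. Minero, M. Franceschetti, S. Dey, and G. N. Nair, "Data rate theorem for stabilization over time-varying feedback channels," *IEEE Trans. Autom. Control*, vol. 54, no. 2, 2009.

[3] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, 2006.

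[4] E. I. Silva, M. S. Derpich, J. Østergaard, and M. A. Encina, "A characterization of the minimal average data rate that guarantees a given closed-loop performance level," *IEEE Trans. Autom. Control*, vol. 61, no. 8, 2016.

[5] T. Tanaka, K. H. Johansson, T. Oechtering, H. Sandberg, and M. Skoglund, "Rate of prefix-free codes in LQG control systems," arXiv:1604.01227, 2016.

[6] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," arXiv:1612.02126, 2016.

[7] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

[8] M. Barforooshan, J. Østergaard, and M. S. Derpich, "Interplay between transmission delay, average data rate, and performance in output feedback control over digital communication channels," arXiv:1702.06445, 2017.

[9] M. Barforooshan, M. S. Derpich, P. A. Stavrou, and J. Østergaard, "The effect of time delay on the average data rate and performance in networked control systems," *IEEE Trans. Autom. Control*, vol. 67, no. 1, pp. 16–31, 2022.

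[10] A. Khina, V. Kostina, A. Khisti, and B. Hassibi, "Tracking and control of Gauss–Markov processes over packet-drop channels with acknowledgments," arXiv:1702.01779, 2017.

[11] G. Joshi, Y. Kochman, and G. W. Wornell, "On throughput-smoothness trade-offs in streaming communication," arXiv:1511.08143, 2015.

[12] G. Kindler and R. O'Donnell, "Gaussian noise sensitivity and Fourier tails," in *Proc. IEEE Conf. Computational Complexity*, 2012.

[13] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, no. 3, 1981.

[14] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, no. 7, 2000.

[15] C. Boyd, J. G. Cleary, S. A. Irvine, I. Rinsma-Melchert, and I. H. Witten, "Integrating error detection into arithmetic coding," *IEEE Trans. Commun.*, vol. 45, no. 1, 1997.

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

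[17] V. Gupta, B. Hassibi, and R. M. Murray, "Optimal LQG control across packet-dropping links," *Syst. Control Lett.*, vol. 56, no. 6, 2007.
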